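# Chromosome painting can carry less information than PCA: weak-drift theory for the linked coancestry matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unlinked markers, the coancestry matrix of Lawson et al. (2012) is approximately a rescaled PCA matrix. We ask whether its linked version always carries at least as much information as PCA. We consider $N$ haplotypes at many independent regions under the coalescent with recombination, and a balanced population split, to first order in the drift. Painting uses error-free copying and the standard switch rate. Let $\lambda$ be the sum of a region's scaled mutation and recombination rates, whose ratio is fixed. For fixed $\lambda$ and $N\to\infty$, the linked matrix retains asymptotically all the information. For $N^{1+\varepsilon}\le\lambda\le N^{2-\varepsilon}$, it retains a polynomially small fraction, while PCA on common SNPs retains a fraction of order at least $1/\log\lambda$.

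## Introduction

Lawson et al. (2012, Text S4) argue that for unlinked markers and weak drift, the PCA matrix and the coancestry matrix each contain almost all the information about population structure. This motivates their use of the linked coancestry matrix, which counts the chunks that one haplotype copies from another. Since this matrix is built to exploit linkage, one expects it to be at least as informative as PCA. We show that it need not be.

The results are summarised below. They concern a balanced recent split, to first order in the drift (A1–A4 below). Information is measured per region, and $\lambda=\theta+\rho$ with $\theta/\rho$ fixed.

**Proposition 1.** The exact score of linked data is a linear function of one $N\times N$ matrix. The information in any other similarity matrix is given by a single signal-to-noise ratio.

**Proposition 2.** For $1\ll N\ll\lambda$, the total information is asymptotic to $\lambda$.

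**Proposition 3.** The PCA and unlinked coancestry matrices of common SNPs then carry information of order at least $\lambda/\log\lambda$. No use of linkage can improve on them by more than a logarithmic factor.

**Proposition 4.** For $N\ll\lambda\ll N^2/\log^4N$ and the standard switch rate, the linked coancestry matrix retains a vanishing fraction of the information. Except within logarithmic factors of the ends of this range, it is worse than PCA by an unbounded factor. This is the main result.

**Proposition 5.** For fixed $\lambda$, the standard switch rate and $N\to\infty$, the linked matrix loses a bounded amount from a total of order $\log N$. This also gives the fineSTRUCTURE factor $c$ for linked data in this regime.

Earlier comparisons of these matrices on linked data used simulation, and favoured painting (Lawson et al. 2012; Lawson and Falush 2012). We know of no previous bound on the efficiency of the linked matrix. Our score is a multiple of the posterior probability of the most recent coalescence, which Stephens and Donnelly (2000) and Fearnhead and Donnelly (2001) expressed through conditional sampling probabilities. The logarithm in Proposition 3 is familiar from the variance of realised relatedness (Goddard 2009).

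## Notes on notation

$C$ denotes a positive constant that may change between lines. It may depend on quantities declared fixed. For a matrix $W$ we put $\bar W=(W+W^T)/2$. Haplotype $i$ is $h_i$, and $D_{ix}\in\{0,1\}$ indicates whether it carries the mutation at position $x$. A *hit* is a mutation or a recombination. The expected number of distinct haplotypes in a sample of size $n$ from one population is $\kappa_n$.

## Definitions and initial assumptions

**A1. Linked regions.** We observe all SNPs of $N\ge6$ haplotypes in $L$ independent regions. Each region is a copy of $[0,1]$ and follows the ancestral recombination graph (Hudson 1983). Pairs of lineages merge at rate 1. A lineage mutates at rate $\theta/2$ per unit of ancestral material, and recombines at rate $\rho/2$ per unit of the interval spanned by that material. Here $\theta,\rho>0$.

**A2. Balanced split.** The sample comes from two or more populations, with sample sizes $N_a\ge2$. During the most recent time $\tau$, lineages merge only within populations, at rate $(N-1)/(N_a-1)$ in population $a$. Write $1+A_{ij}$ for the initial merger rate of $i\ne j$, and put $A_{ii}=0$. The rows of $A$ sum to zero, like those of the relative drift matrix of Lawson et al. Put $|A|^2=\sum_{i<j}A_{ij}^2$.

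**A3. Weak drift and many regions.** We take $\tau=t/\sqrt L$ and $L\to\infty$. Limits in $N$ and $\lambda$ are taken afterwards.

**A4. Painting.** As in Text S4, a SNP is *retained* if both alleles occur at least twice, and copying is error-free. Under the prior of Li and Stephens (2003), a Poisson process of switches with rate $r$ cuts the region into chunks. Each chunk of recipient $i$ gets an independent uniform donor $j\neq i$. We condition on the donor agreeing with $i$ at every retained SNP.

The linked coancestry $X_{ij}$ is the conditional expected number of chunks from $j$ that contain a retained SNP. (If there is no retained SNP, we count the first chunk.) Put $M_i=\sum_jX_{ij}$. We assume $N^{-2}\le r\le N^2$. The standard switch rate is a constant multiple of $\rho/N$.

**A5. Long regions** (only where stated). $N\to\infty$ and $\lambda/N\to\infty$, with $\theta/\rho$ fixed.

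Let $\mathbb P_\tau$ be the law of the data in one region, and $\mathbb P=\mathbb P_0$. Let $\mathbb P^{ij}$ be the law obtained by sampling all haplotypes except $j$ under $\mathbb P$ and setting $h_j=h_i$. We abbreviate $\mathbb P^{12}$ to $\mathbb P^*$.

We use the following standard facts about $\mathbb P$.

**F1.** Subsamples and subintervals have graphs of the same kind. Given the graph of a subsample, a further lineage, until its first event, merges with each lineage at rate 1 and is hit at rate $\lambda/2$. By de Finetti's theorem, haplotypes are independent draws from a random population distribution $\mu$.

**F2.** In a sample of size $n$, the expected number of SNPs with $k$ carriers is $\theta/k$ (Fu 1995). A given external branch of a marginal tree has length $\eta$ with $\mathbb E\eta=2/n$ and $\mathbb E\eta^2=O(n^{-2}\log n)$ (Fu and Li 1993).

**F3.** Given the tree at an endpoint of an interval $J$, the probability that no other haplotype is identical to $h_i$ on $J$ is at most $\lambda|J|\eta$. Indeed, this requires a hit in $J$ on the path of length $2\eta$ from $i$ to a nearest relative.

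**F4.** The hits on the ancestry of one haplotype form a Poisson process of intensity $\lambda/2$ in position and time. Its mutations have intensity $\theta/2$ and are independent of the genealogy.

**F5.** The number of lineages is dominated by a Yule process of rate $\rho/2$. Let $\Gamma$ be the graph of haplotypes $3,\dots,N$, including mutations. Put $\Lambda=N+\lambda$, and let $B$ be the largest number of lineages in $\Gamma$ before time $1/\Lambda$. Then $\mathbb EB^2\le CN^2$ and $\mathbb E(B-N)^+\le\lambda$. Under A5, $\mathbb P(B>\lambda)\le e^{-\lambda/C}$ for large $N$.

## 1: The information in a similarity matrix

A *similarity matrix* is a square-integrable $N\times N$ function $W$ of one region's data that commutes with relabelling of the haplotypes. Define
$$Q(W)=\bar W_{12}+\bar W_{34}-\bar W_{13}-\bar W_{24},$$
$$\delta(W)=\mathbb E^*Q(W),\qquad v(W)=\tfrac14\mathbb EQ(W)^2,\qquad I(W)=\delta(W)^2/v(W),$$
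with $0/0=0$. By exchangeability,
$$v(W)=\mathbb E[\bar W_{12}^2-2\bar W_{12}\bar W_{13}+\bar W_{12}\bar W_{34}].\tag{1}$$

### Proposition 1: The exact score

Assume A1–A3. Let $H'$ be the data without haplotype 2, and let $\pi=\mathbb P(h_2=h_1\mid H')$.

(a) The densities $S_{ij}=d\mathbb P^{ij}/d\mathbb P$ exist, and
$$S_{12}=\mathbf 1\{h_1=h_2\}/\pi,\qquad \sum_{i<j}S_{ij}\le q:=N(N-1+\lambda)/2.$$

(b) $\mathbb P_\tau$ is differentiable in quadratic mean at $\tau=0$. Its score is $s=\sum_{i<j}A_{ij}S_{ij}$ and its Fisher information is $|A|^2I(S)$. Moreover $I(S)=v(S)$.

(c) Sum a similarity matrix $W$ over regions, subtract its mean under $\mathbb P$, and divide by $\sqrt L$. The result converges to a Gaussian shift family with Fisher information $|A|^2I(W)$ for $t$. Also $I(W)\le I(S)$.

**Proof:** The initial event rate is $q$. Conditioning on the first event gives $q\mathbb P=\sum_{i<j}\mathbb P^{ij}+\nu$, where the positive measure $\nu$ collects the hits. So the densities exist and satisfy the bound. On $\{h_1=h_2\}$ the data are determined by $H'$, which gives the formula for $S_{12}$.

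Under $\mathbb P_\tau$ the initial rate is still $q$. Classify histories by the number of events before $\tau$, with $N$ and $\lambda$ fixed.

- No event contributes $e^{-q\tau}\mathbb P$.
- One event contributes $\tau[\sum(1+A_{ij})\mathbb P^{ij}+\nu]=\tau(q+s)\mathbb P$, up to a uniform factor $1+O(\tau)$.
- Two events contribute at most $C\tau^2\mathbb P$, by comparison with the law of the first two events under $\mathbb P$.
- The remaining histories have mass $O(\tau^3)$.

So $\mathbb P_\tau$ is $(1+\tau s+O(\tau^2))\mathbb P$ plus a measure of mass $O(\tau^3)$. As $s$ is bounded, this proves differentiability in quadratic mean.

Le Cam's third lemma (van der Vaart 1998, Theorem 7.2 and Example 6.7) now gives the limit $\mathcal N(t\,\mathrm{Cov}(W,s),\mathrm{Var}\,W)$. Its information is the squared norm of the projection of $s$ onto the span of the centred entries of $W$.

For $k\ne l$, the sums of $A$ over pairs containing only $k$, only $l$, and neither are $-A_{kl}$, $-A_{kl}$ and $A_{kl}$. Exchangeability therefore gives
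$$\mathrm{Cov}(W_{kl},s)=A_{kl}\,\delta(W),\qquad \mathrm{Cov}\Big(W_{kl},\sum_{i<j}A_{ij}\bar W_{ij}\Big)=A_{kl}\,v(W).$$
Both covariances vanish for $k=l$. Hence the projection is
$$\frac{\delta(W)}{v(W)}\sum_{i<j}A_{ij}\bar W_{ij},\tag{2}$$
and its squared norm is $|A|^2I(W)$. For $W=S$ we have $\delta(S)=\mathbb E[S_{12}Q(S)]=v(S)$, and the projection is $s$ itself. ∎

**Discussion of Proposition 1:** Matching the local power of $W$ with another matrix $W'$ takes $I(W)/I(W')$ times as many regions. The comparison allows the best use of each summed matrix in its Gaussian limit, so it does not depend on a clustering model or on $c$.

## 2: The information in the haplotypes

By (1), $I(S)\le\mathbb ES_{12}^2+\mathbb ES_{12}S_{34}$. Proposition 1(a) gives $\mathbb ES_{12}^2=\mathbb E[1/\pi]$ and $\binom{N-2}2\mathbb ES_{12}S_{34}\le q$. Thus
$$I(S)\le\mathbb E[1/\pi]+C\Lambda/N.\tag{3}$$

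To bound $\pi$, work in the graph without haplotype 2, and let $\xi$ be the time of the first hit on the ancestry of 1. If the first event of lineage 2 is a merger with that ancestry before $\xi$, then $h_2=h_1$. Writing $B(u)$ for the number of lineages of $\Gamma$ at time $u$, F1 gives
$$\mathbb P(h_2=h_1\mid\text{graph})\ge\int_0^\xi\exp\Big(-\int_0^y[\lambda/2+1+B(u)]\,du\Big)dy.\tag{4}$$
The reciprocal of this bound has infinite mean. We avoid this by erasing event times, which the data do not reveal.

### Preliminary to Proposition 2: Erasing the first hit time

There is a variable $V$ such that
$$1/\pi\le C\,\mathbb E[V\mid H'],\qquad \mathbb EV^{3/2}\le C\Lambda^{3/2},\qquad \mathbb E(V-3\Lambda)^+\le C\lambda.$$

**Proof:** Let $\sigma$ be the time of the first merger or the second hit on the ancestry of 1, whichever is earlier. Put $T=\max(\xi,\sigma)$. Let $\mathcal G$ record the graph, with the value of $\xi$ erased when $\xi<\sigma$. Then $\mathcal G$ determines $H'$, $T$ and $B$.

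On $\{\xi<\sigma\}$, the first hit does not decrease the total event rate. So the conditional density of $\xi$ given $\mathcal G$ is nondecreasing on $(0,\sigma)$. In all cases, therefore, $\mathbb P(\xi\ge T/2\mid\mathcal G)\ge1/2$. By (4),
$$\mathbb P(h_2=h_1\mid\mathcal G)\ge\frac1{2e}\min\Big(\frac T2,\frac1{\Lambda+B}\Big).$$
Jensen's inequality gives the first claim with $V=1/T+\Lambda+B$.

The event $T\le y$ needs a hit, and also a second hit or a merger. Hits arrive at rate $\lambda/2$. Before the second hit and before time $1/\Lambda$, the first merger arrives at rate at most $2B+1$. Considering the possible orders gives $\mathbb P(T\le y)\le C\lambda\Lambda y^2$ for $y\le1/\Lambda$. This and F5 give both moment bounds. ∎

### Proposition 2: Total information

Assume A1–A3.

(a) $I(S)\le\kappa_N+C(1+\lambda)$, with $C$ absolute.

(b) Under A5, $I(S)\sim\lambda$. Also $I(Y)\sim\lambda$, where $Y_{ij}=\mathbf 1\{h_i=h_j\}$.

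**Proof:** (a) Let $\mathcal U$ be the event that none of $h_3,\dots,h_N$ equals $h_1$. By F3, $\mathbb P(\mathcal U)\le\min(1,2\lambda/(N-1))$. Hence
$$\mathbb E[1/\pi;\mathcal U]\le C\Lambda\,\mathbb P(\mathcal U)+C\lambda\le C\lambda.$$
Since $\pi=\mathbb E[\mu(h_1)\mid H']$, Jensen's inequality gives
$$\mathbb E[1/\pi;\mathcal U^c]\le\mathbb E[1/\mu(h_1);\mathcal U^c]=\mathbb E\sum_{h:\mu(h)>0}\big[1-(1-\mu(h))^{N-2}\big]\le\kappa_N.$$
Now apply (3).

(b) *Upper bound.* Fix $K$. The number $m$ of hits on the ancestry of 1 before $K/\lambda$ is Poisson with mean $K/2$. Up to that time, mergers involving this ancestry have rate $O_P(N)=o_P(\lambda)$. So with probability tending to one there are none.

On this event, erase the $m$ hit times, keeping their positions and types. The remaining record $\mathcal G_K$ determines $H'$. Given $\mathcal G_K$, the times have density uniformly $1+o_P(1)$ relative to independent uniform times on $[0,K/\lambda]$, because they affect only the probability of avoiding those mergers. By (4),
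$$\lambda\,\mathbb P(h_2=h_1\mid\mathcal G_K)\ge\int_0^K(1-z/K)^me^{-z/2}\,dz-o_P(1).$$
As $K\to\infty$ the integral tends to 1 in probability. Conditioning on $H'$ and using convexity gives $\mathbb E(1-\lambda\pi)^+\to0$. The preliminary result makes $1/(\lambda\pi)$ uniformly integrable. So $\mathbb E[1/\pi]\le(1+o(1))\lambda$, and (3) gives $I(S)\le(1+o(1))\lambda$.

*Lower bound.* Put $p=\mathbb P(h_1=h_2)$. Then $\delta(Y)=1-p$, and $v(Y)\le p+\mathbb EY_{12}Y_{34}$ by (1).

Let $u=\lambda^{-1}\log^2\lambda$. In a sample of at most four, the total recombination rate is at most $5\rho/2$ until the second merger. So two mergers occur before $u$ with probability $O(u^2(1+\rho u)^4)=o(1/\lambda)$. A pair with no common ancestor at any position before $u$ is identical with probability at most $e^{-\theta u}=o(1/\lambda)$. Hence $\mathbb EY_{12}Y_{34}=o(1/\lambda)$.

For $p$, it remains to consider exactly one merger before $u$. If it occurs at time $y$ and joins material of 1 and 2 over a length $\omega$, identity has probability at most $e^{-\theta y-\theta(1-\omega)(u-y)}$. Substituting $y=z/\lambda$ gives
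$$\lambda p\le o(1)+\int_0^{\lambda u}e^{-\theta z/\lambda}\;\mathbb E\sum e^{-\theta(1-\omega)(u-z/\lambda)}\,dz.$$
The sum is over pairs of lineages at time $z/\lambda$ in the process without mergers. Their law does not depend on $\lambda$, and the expected number of pairs is at most $C(1+z)^2$. By dominated convergence only $\omega=1$ contributes in the limit. This requires no recombination, which has probability $e^{-\rho z/\lambda}$. The integral therefore tends to $\int_0^\infty e^{-z}dz=1$, and $I(S)\ge I(Y)\ge(1-o(1))\lambda$. ∎

## 3: The PCA matrix

Let $n_x$ be the number of carriers at SNP $x$, and let $f_x=n_x/N$. Define the unweighted matrix
$$G_{ij}=\sum_x(D_{ix}-f_x)(D_{jx}-f_x).$$
Fix $\alpha\in(0,1/2)$. Summing only over SNPs with $\alpha\le f_x\le1-\alpha$, define the Eigenstrat matrix (Price et al. 2006) and the unlinked coancestry matrix:
$$E_{ij}=\sum_x\frac{(D_{ix}-f_x)(D_{jx}-f_x)}{f_x(1-f_x)},\qquad U_{ij}=\sum_x\Big[\frac{D_{ix}D_{jx}}{n_x-1}+\frac{(1-D_{ix})(1-D_{jx})}{N-n_x-1}\Big].$$

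### Proposition 3: PCA loses at most a logarithm in long regions

Assume A1–A3. Then
$$\frac1{I(G)}=\frac1{3\theta}+2\int_0^1\frac{(1-y)(\rho y+10)}{\rho^2y^2+13\rho y+18}\,dy.$$
For $W=E$ or $U$ and all $N\geq N_0(\alpha)$,
$$I(G)/C\le I(W)\le C\theta,$$
where $C$ depends only on $\alpha$. In particular, under A5, $I(G)\sim\rho/(2\log\rho)$ and $I(W)\ge\lambda/(C\log\lambda)$.

**Proof:** For each of $G$, $E$ and $NU$,
$$Q=\sum_x\phi_x,\qquad\phi_x=w(n_x)(D_{1x}-D_{4x})(D_{2x}-D_{3x}).$$
For $G$ we have $w=1$. For the other two, $w$ lies in an interval $[1,b]$ on the included frequencies and vanishes elsewhere, with $b$ depending only on $\alpha$.

Under $\mathbb P^*$, $\phi_x=w(n_x)\mathbf 1\{D_{1x}\ne D_{3x}=D_{4x}\}$. So F2 gives $\delta(G)=\theta/3+\theta/6=\theta/2$, and $\theta/C\le\delta\le b\theta/2$ for the other two matrices.

Given the genealogy, $Q$ is a Poisson sum, with expected conditional variance $\mathbb E\sum\phi_x^2$. By F2 this is $\theta/3$ for $G$ and at least $\theta/C$ for the other two. This proves $I(W)\le C\theta$.

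The conditional mean of $Q(G)$ is $-(\theta/2)\int_0^1Q(T(x))\,dx$, where $T(x)$ is the matrix of coalescence times at $x$. Consider two positions at scaled distance $d=\rho|x-y|$. The covariances of coalescence times for identical, overlapping and disjoint pairs are $d+18$, $6$ and $4$, each divided by $d^2+13d+18$ (see McVean 2002). Thus
$$\mathbb EQ(G)^2=\frac\theta3+\theta^2\int_0^1\!\!\int_0^1\frac{d+10}{d^2+13d+18}\,dx\,dy,$$
which gives the formula for $I(G)$.

It remains to show that weighting increases $v$ by a factor of at most $b^2$. Condition on $\mu$. Let $p_x$ be the population frequency at $x$, let $\sigma_x^2=p_x(1-p_x)$, and let $\gamma_{xy}$ be the population correlation of two SNPs. Expand $\phi_x$ in the orthonormal products $\prod_{i\in J}(D_{ix}-p_x)/\sigma_x$.

Swapping 1 with 4, or 2 with 3, changes the sign of $\phi_x$. So only sets with $|J|\ge2$ occur. Products at $x$ and $y$ have inner product $\gamma_{xy}^{|J|}$ if their sets agree, and zero otherwise. Therefore
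$$|\mathbb E[\phi_x\phi_y\mid\mu]|\le\gamma_{xy}^2\|\phi_x\|_2\|\phi_y\|_2\le 4b^2\gamma_{xy}^2\sigma_x^2\sigma_y^2.$$
For $w=1$, the conditional expectation equals $4\gamma_{xy}^2\sigma_x^2\sigma_y^2$. Summing over $x,y$ gives $v\le b^2v(G)$. ∎

## 4: The linked coancestry matrix in long regions

### Preliminary to Proposition 4: The number of chunks

Consider partitions of $[0,1]$ into intervals, each of which either has a donor identical to $h_i$ on it or contains exactly one SNP. Let $k_i$ be the least number of intervals in such a partition. Let $\mathcal D$ be the event that all SNPs are at least $N^{-30}$ apart. On $\mathcal D$, for every $z>1$,
$$M_i\le1+\frac{rz+33k_i\log N}{\log z}.\tag{5}$$
If $\theta\le N^2$, then $\mathcal D^c$ contributes $O(N^{-8})$ to $\mathbb EM_i^2$ and $\mathbb E^*M_i^2$.

**Proof:** Let $Z$ be the prior probability of agreement at all retained SNPs. Discard the intervals with no retained SNP. Each remaining interval has a donor agreeing at all its retained SNPs. Use these donors, with exactly one switch in each gap between successive groups of retained SNPs. This shows
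$$Z\ge e^{-r}N^{-1}(rN^{-31})^{k_i-1}\ge e^{-r}N^{-33k_i}.$$
Under the prior, the total number $m$ of chunks is $1+\mathrm{Poisson}(r)$. Jensen's inequality gives
$$z^{M_i}\le\mathbb E_{\rm prior}[z^m]/Z=ze^{r(z-1)}/Z,$$
which proves (5).

Always $M_i\le1+\ell$, where $\ell$ is the number of SNPs. The total length of a marginal tree has $L^p$ norm $O_p(\log N)$. Hence $\|\ell\|_p\le C_p(1+\theta\log N)$, and counting close pairs gives $\mathbb P(\mathcal D^c)\le C\theta^2N^{-30}\log^2N$. Cauchy–Schwarz gives the last claim. ∎

### Proposition 4: Chunk counts lose almost all the information

Assume A1–A5, $\lambda\log^4N/N^2\to0$, and $r\le R:=(\lambda/N)\log^2N$. Then
$$I(X)\le C\lambda\Big(\frac{N^2}{\lambda^2}+\frac{\lambda\log^4N}{N^2}\Big).$$

**Proof:** We have $\delta(X)=\mathbb E^*[X_{12}+X_{34}-X_{13}-X_{31}]$. Steps 1–3 bound these four terms, and Step 4 bounds $v(X)$ from below. Note that $R/N\to0$.

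*Step 1: row sums.* Bisect $[0,1]$ repeatedly. Stop at an interval if it is shorter than $N^{-30}$, or if one of $h_4,\dots,h_N$ is identical to $h_3$ on it. By F2 and F3, the expected number of bisections at each level is at most $2\lambda/(N-2)$. The number $k$ of final intervals therefore has mean at most $C(\lambda/N)\log N$.

On $\mathcal D$ we have $k_3\le k$. So (5) with $z=e$ gives
$$M_3\le\Xi:=C(R+k\log N),\qquad\mathbb E\Xi\le CR.$$
The variable $\Xi$ depends only on $\Gamma$, and the bound holds under both $\mathbb P$ and $\mathbb P^*$. Under $\mathbb P^*$ we also have $k_1=1$, so $\mathbb E^*M_1\le CR$. By exchangeability,
$$\mathbb EX_{13},\ \mathbb E^*X_{13},\ \mathbb E^*X_{34}\le CR/N=o(1).\tag{6}$$

*Step 2: an exact copy donates at most $1+o(1)$ chunks on average.* Paint haplotype 1 under $\mathbb P^*$. Let $F_j(x)$ be the prior probability of agreeing on $[0,x]$ and having donor $j$ at $x$, and put $F=\sum_jF_j$. Let $b_j(x)$ be the probability of agreeing on $(x,1]$, given donor $j$ at $x$. Since $Z=\sum_jF_jb_j\ge F_2b_2$,
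$$X_{12}\le1+\frac r{N-1}\int_0^1\frac{Fb_2}Z\,dx\le1+\frac r{N-1}\int_0^1\frac F{F_2}\,dx.$$

Donor 2 agrees everywhere, so changing the donor of the last chunk shows that $F_2\ge F_j$ for all $j$. In particular $F/F_2\le N-1$. If haplotype 1 carries a mutation at $y<x$ that has $n$ carriers, then
$$F(x)/F_2(x)\le ne^{r(x-y)}.$$
This is immediate if $n\ge N-1$. Otherwise the SNP is retained, because haplotype 2 also carries it. Then $F(x)\le F(y)\le nF_2(y)$, while $F_2(x)\ge e^{-r(x-y)}F_2(y)$.

Take the youngest mutation on the ancestry of 1 in $(x-w,x)$, where $w=\min(x,1/R)$. By F4, its position and age are independent of the genealogy, and its mean age is $2/(\theta w)$. Each of haplotypes $3,\dots,N$ carries it with probability at most its age. Hence
$$\mathbb E^*[F(x)/F_2(x)]\le\min\{N,\;2e(1+N/(\theta w))\}.$$
The integral of this bound is at most $C\log^2N$. So $\mathbb E^*X_{12}\le1+CR\log^2N/N=1+o(1)$.

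*Step 3: copying from a duplicated haplotype.* Put $t_0=1/(N\sqrt\lambda)$, so that $\Lambda t_0\to0$. In the graph without haplotype 2, let $\mathcal A$ be the event that $B\le\lambda$ and lineage 1 has no event before $t_0$. Given $\Gamma$ with $B\le\lambda$, the event $\mathcal A$ fails with probability at most $2\lambda t_0$. By Step 1 and F5,
$$\mathbb E^*[X_{31};\mathcal A^c]\le2\lambda t_0\,\mathbb E\Xi+o(1)\le CR\sqrt\lambda/N+o(1).$$

In the full sample under $\mathbb P$, let $\mathcal F_j$ be the event that the first event on each of lineages 1 and $j$ is their merger. Given the graph without 2, and on $\mathcal A$, the event $\mathcal F_2$ occurs before $t_0$ with probability at least $t_0e^{-2\lambda t_0}\ge t_0/2$. In that case $h_2=h_1$. The events $\mathcal F_j$ are disjoint, so symmetry over $j\notin\{1,3\}$ gives
$$\frac{t_0}2\,\mathbb E^*[X_{31};\mathcal A]\le\mathbb E[X_{31};\mathcal F_2]\le\frac{\mathbb EX_{31}}{N-2}\le\frac{CR}{N^2}.$$
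Combining Steps 1–3,
$$|\delta(X)|\le C(1+R\sqrt\lambda/N).\tag{7}$$

*Step 4: doubletons create noise.* Take $m=\lfloor\lambda/N\rfloor$ consecutive cells of length $N/\lambda$. Say that a cell *pairs* $i$ with $j$ if both of the following hold.

- Their coalescence time at its left end lies in $[1/(4N),1/(2N)]$.
- The same mutation is the youngest in the cell on both ancestries, and no other haplotype carries it.

Restrict the graph to one cell, where a whole lineage is hit at rate $N/2$. For 1 and 2 to be paired, it suffices that their first event is a merger with each other in the stated time interval, and that the next event on the merged lineage is a mutation before $1/N$. Let $B'$ be the largest number of lineages ancestral to $3,\dots,N$ in this restricted graph before $1/N$. Yule domination gives $\mathbb EB'\le2N$. By F1 and Jensen's inequality, the pairing probability is at least
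$$\frac1{4N}\cdot\frac{\theta N}{2\lambda}\cdot\frac1{2N}\;\mathbb Ee^{-(2B'+N+1)/N}\ge\frac1{CN}.$$
It is also at most $1/N$.

Suppose that two cells $d$ places apart both pair 1 with 2. The graph of these two haplotypes at the two left ends has at most four lineages. Either it has two mergers before $1/N$, or a single merger after $1/(4N)$ joins both positions with no earlier recombination. The probability is therefore at most $C/N^2+N^{-1}e^{-d\rho/(4\lambda)}$.

So the number of cells pairing 1 with 2 has mean at least $m/(CN)$ and, since $m\le N$, second moment at most $Cm/N$. Let $\mathcal B_{ij}$ be the event that some cell pairs $i$ with $j$. Cauchy–Schwarz gives $\mathbb P(\mathcal B_{12})\ge m/(CN)$.

Each cell pairs haplotype 1 with at most one other haplotype. By symmetry and (6),
$$\mathbb E[\bar X_{13};\mathcal B_{12}]\le\frac m{N-2}\,\mathbb E\bar X_{13}=o(m/N),$$
and likewise for $\bar X_{24}$. On $\mathcal B_{12}$, the shared doubleton forces $X_{12},X_{21}\ge1$. By Markov's inequality, $Q(X)\ge1/2$ with probability at least $m/(CN)$. Hence $v(X)\ge\lambda/(CN^2)$, which with (7) proves the proposition. ∎

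### Corollary 1: PCA can beat painting by a power of the sample size

Assume A1–A5 and $r\le R$. If
$$N\sqrt{\log N}\ll\lambda\ll N^2/\log^5N,$$
then $I(X)/I(E)\to0$ and $I(X)/I(U)\to0$. For example, at $\lambda=N^{4/3}$,
$$I(S)\sim N^{4/3},\qquad I(E)\ge\frac{N^{4/3}}{C\log N},\qquad I(X)\le CN^{2/3}\log^4N.$$

**Proof:** Combine Propositions 2–4. ∎

**Discussion of Proposition 4:** To first order, drift makes occasional pairs of haplotypes identical across a whole region. PCA registers such a pair at SNPs throughout the region. The chunk count credits it with about one chunk, which a chance doubleton also earns. No choice of $c$ repairs this, since the loss has already occurred in the summed matrix. By Proposition 2(b), simply counting the regions on which two haplotypes are identical is asymptotically efficient.

The scope of this result is set by A2–A4. The first-order limit describes drift so recent that recombination has had little time to break up a region. An unbalanced split could also be detected through row or column totals. We have not treated older drift or a positive copying error rate, and we do not claim that the bound is sharp. The result therefore does not contradict the published simulations.

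## 5: The linked coancestry matrix in large samples

### Proposition 5: Chunk counts are efficient for fixed regions

Assume A1–A4. Fix $\theta$ and $\rho$, and let $N\to\infty$ with $r=O(1/N)$. Then
$$I(X)=\kappa_N+O(1),\qquad I(S)=\kappa_N+O(1),$$
and $\theta\log N-O(1)\le\kappa_N\le\lambda\log N+O(1)$.

**Proof:** Stopping each lineage at its first hit gives the coalescent with killing. Its blocks follow the Ewens (1972) distribution with parameter $\lambda$, and haplotypes in one block are identical. This gives the upper bound on $\kappa_N$.

The $n$th haplotype is new if the youngest mutation on its ancestry lies on its external branch. By F2 and F4, this has probability $\mathbb E(1-e^{-\theta\eta/2})=\theta/n-O(n^{-2}\log n)$. Summing gives the lower bound. By Propositions 1(c) and 2(a), it remains to prove $I(X)\ge\kappa_N-C$.

Write $i\approx j$ if the two haplotypes agree at all retained SNPs, and let $g_i$ be the size of the class of $i$. The expected number of Ewens blocks of size $k\le N/2$ is at most $C/k$. So, under both $\mathbb P$ and $\mathbb P^*$, the mean of $g_1^{-2}$ is $O(1/N)$.

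*Step 1: matched recipients.* If $g_i\ge2$, paintings without a switch give $Z\ge e^{-r}(g_i-1)/(N-1)$. Paintings with a switch contribute at most $2r$ to the prior expected chunk count, shared equally among donors. They therefore contribute at most $C/g_i$ to $M_i$, and at most $C/N$ to each $X_{ij}$. Hence $1\le M_i\le1+C/g_i$, and for $j\ne i$,
$$\Big(1-\frac C{g_i}\Big)\frac{\mathbf 1\{i\approx j\}}{g_i-1}\le X_{ij}\le\frac{\mathbf 1\{i\approx j\}}{g_i-1}+\frac CN.\tag{8}$$

*Step 2: unmatched recipients.* We show that
$$\mathbb E[M_3^2;g_3=1]+\mathbb E^*[M_3^2;g_3=1]\le C/N.\tag{9}$$
Work in the underlying sample of size $N$ or $N-1$. Let $\mathcal U$ be the event that no other haplotype equals $h_3$. It contains $\{g_3=1\}$, and has probability $O(1/N)$ by F3.

Put $u=N^{-0.9}$. By F2 and F3, the probability that $\mathcal U$ holds and the external branch of 3 exceeds $u$ at either end of the region is at most $2\lambda\mathbb E\eta^2/u=O(N^{-1.1}\log N)$.

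Otherwise, some $j$ joins 3 before time $u$ at position 0, and some $j'$ does so at position 1. Suppose that the graph of $\{3,j,j'\}$ has at most one hit before $u$. With no recombination, $h_j$ differs from $h_3$ at no more than one SNP. With one recombination, $h_j$ is identical to $h_3$ on its left and $h_{j'}$ on its right. In both cases $k_3\le3$.

Two hits would require at least four events in this small graph if $j\ne j'$, and at least three if $j=j'$. A union bound gives probability $O(N^2u^4+Nu^3)=O(N^{-1.6})$. Thus $\mathbb P(\mathcal U,k_3>3)=O(N^{-1.1}\log N)$.

On $\mathcal D\cap\{k_3\le3\}$, (5) with $z=N$ gives $M_3\le C$. On the rest of $\mathcal U$, use $M_3\le1+\ell$ and Hölder's inequality with a high moment of $\ell$. This proves (9).

*Step 3: variance.* For $g_1\ge2$, (8) gives
$$\sum_jX_{1j}^2\le M_1\max_jX_{1j}\le 1/g_1+C/g_1^2+C/N.$$
Also $\mathbb E[1/g_1]\le\kappa_N/N$. With (9), this gives $\mathbb EX_{12}^2\le(\kappa_N+C)/N^2$ and $\mathbb EM_1^2\le C$. Further, $\mathbb E\bar X_{12}\bar X_{34}\le CN^{-4}\mathbb E(\sum_iM_i)^2\le C/N^2$. By (1),
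$$v(X)\le(\kappa_N+C)/N^2.\tag{10}$$

*Step 4: signal.* Apply the SNP filter to the sample without haplotype 2. By F2 it removes at most $2\theta$ SNPs on average, and each removal reduces the number of classes by at most one. Every surviving SNP is also retained after $h_1$ is duplicated. Therefore
$$\mathbb E^*\frac1{g_1-1}\ge\frac{\kappa_{N-1}-2\theta}{N-1},$$
and (8) gives $\mathbb E^*X_{12}\ge(\kappa_N-C)/N$.

Next, $\mathbb E^*X_{13}\le\mathbb E^*M_1/(N-2)\le C/N$. By symmetry, $\mathbb E^*[\mathbf 1\{3\approx1\}/(g_1-1)]\le1/(N-2)$, so (8) and (9) give $\mathbb E^*X_{31}\le C/N$. Hence
$$\delta(X)\ge(\kappa_N-C)/N.\tag{11}$$
Together, (10) and (11) give $I(X)\ge\kappa_N-C$. ∎

### Corollary 2: The factor $c$ for linked data

fineSTRUCTURE uses the log-likelihood $c^{-1}\sum_{i\ne j}X_{ij}\log P_{ij}$, where $P_{ij}$ is the expected copying fraction. Under the conditions of Proposition 5, the value of $c$ that makes its score equal to the projected exact score (2) satisfies
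$$c\sim2\kappa_N/N.$$

**Proof:** In the limit of Proposition 1, the mean of $X_{ij}$ shifts by $\tau A_{ij}\delta(X)$. To first order, then,
$$P_{ij}=\frac1{N-1}+\frac{\tau A_{ij}\delta(X)}{\mathbb EM_1}.$$
Differentiating the log-likelihood and comparing with (2) gives $c=2(N-1)v(X)/\mathbb EM_1$. Steps 1 and 2 show that $\mathbb EM_1\to1$. Finally, (10), (11) and $I(X)\le\kappa_N+C$ give $v(X)\sim\kappa_N/N^2$. ∎

**Discussion of Proposition 5:** In this regime the sufficiency argument of Text S4 does extend to linked data. The unlinked haploid value $c=2/(N-1)$ is multiplied by the expected number of distinct haplotypes in a region. PCA on common SNPs has bounded information here, by Proposition 3, so painting wins by a factor of order $\log N$.

Within one model, then, the ranking of the two methods reverses as regions become long relative to the sample size. Proposition 4 shows that painting has already lost its efficiency once $\lambda/N\to\infty$, however slowly. We leave open the range $1\ll\lambda\le CN$, and regions longer than Proposition 4 allows.

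## References

Ewens WJ (1972). The sampling theory of selectively neutral alleles. *Theor Popul Biol* 3:87–112.

Fearnhead P, Donnelly P (2001). Estimating recombination rates from population genetic data. *Genetics* 159:1299–1318.

Fu YX (1995). Statistical properties of segregating sites. *Theor Popul Biol* 48:172–197.

Fu YX, Li WH (1993). Statistical tests of neutrality of mutations. *Genetics* 133:693–709.

Goddard M (2009). Genomic selection: prediction of accuracy and maximisation of long term response. *Genetica* 136:245–257.

Hudson RR (1983). Properties of a neutral allele model with intragenic recombination. *Theor Popul Biol* 23:183–201.

Lawson DJ, Falush D (2012). Population identification using genetic data. *Annu Rev Genomics Hum Genet* 13:337–361.

Lawson DJ, Hellenthal G, Myers S, Falush D (2012). Inference of population structure using dense haplotype data. *PLoS Genet* 8:e1002453.

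Li N, Stephens M (2003). Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. *Genetics* 165:2213–2233.

McVean GAT (2002). A genealogical interpretation of linkage disequilibrium. *Genetics* 162:987–991.

Price AL et al. (2006). Principal components analysis corrects for stratification in genome-wide association studies. *Nat Genet* 38:904–909.

Stephens M, Donnelly P (2000). Inference in molecular population genetics. *J R Stat Soc B* 62:605–655.

van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press.
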